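# Local Relaxation Times Govern the Inner Consensus Loop of Distributed Optimization with Barzilai–Borwein Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed gradient method DGM-BB-C, in which every agent computes its own Barzilai–Borwein (BB) step size and every update is followed by $R$ consensus iterations. Existing analyses require $R$ to be of the order of the relaxation time of the whole network, which is $n^2$ on a ring of $n$ agents. In this paper, we ask how much of this is needed. We prove geometric convergence under a condition that involves only the slow modes of a positive semidefinite weight matrix and does not involve its spectral gap. In particular, $R=1$ suffices on every connected network if the condition number is below $2$. If the curvature bounds of the agents are independent, identically distributed and well conditioned on average, it suffices that $R$ be a constant multiple of the largest relaxation time of a set of $O(\log n)$ agents. This is $O(\log^2 n)$ on every network of bounded degree. We prove a lower bound of the same form on every vertex-transitive network, which gives the exact order $\log^2 n$ on rings and $(\log n)^{2/\nu}$ on $\nu$-dimensional tori. For adversarially placed agents, the relaxation time of the whole network is necessary.

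**Index Terms.** Distributed optimization, gradient tracking, Barzilai–Borwein step sizes, multi-consensus, spectral profile.

## I. Introduction

In distributed optimization, $n$ agents minimize $f(x)=\frac1n\sum_{i=1}^n f_i(x)$ over $x\in\mathbb R^p$. Agent $i$ knows only $f_i$ and averages with its neighbors through a weight matrix $W$. Gradient tracking in adapt-then-combine form solves this problem exactly, even when the agents use different step sizes [1], [2].

Gao, Liu, Dai, Huang and Yang [3] let each agent compute its step size by the BB formula [4]. They also repeat each averaging operation $R$ times, a device studied in [5]. Their convergence theorem for this method, DGM-BB-C, assumes that the network average of the step sizes stays below $2/L-\mu/L^2$, although single steps may be as long as $1/\mu$. It also assumes $\delta^R<\Delta$, where $\delta=\|W-\frac1n\mathbf 1\mathbf 1^T\|_2$ and $\Delta<\mu/(L+\mu)$. Thus every iteration has to mix the whole network. The extension to directed graphs in [6] has a requirement of the same type, and its authors point out that the agents cannot compute it locally.

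Other guarantees for step sizes that vary over both agents and time also depend on the spectral gap. This is true of the safeguards in [7], [8], and of the recent certificate for scalar quadratics in [9]. Network-independent conditions are known when the step sizes are constant in time [10], [11], or when the agents agree on an adaptive step size through an additional protocol [12]. Local BB step sizes are of neither kind. Closest in spirit to our work are [13], [14], which explain the behavior of decentralized stochastic gradient descent through averaging over neighborhoods.

The aim of this paper is to answer the following question: *must the inner loop average the long and short BB steps over the whole network, or is a small neighborhood enough?* The answer has three parts.

1. For smooth and strongly convex functions, $\delta$ can be replaced by any number $\omega$ such that the problem has condition number below $2$ on the eigenvectors of $W$ with eigenvalues above $\omega$. If $L<2\mu$, no inner loop is needed (Theorem 1).
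2. For randomly drawn agents that are well conditioned on average, the relaxation time $1/(1-\delta)$ can be replaced by the relaxation time of sets of $O(\log n)$ agents. This extends to ill-conditioned sensing problems with singular local Hessians (Theorem 2).
3. This local relaxation time is necessary on vertex-transitive networks. Without randomness, $1/(1-\delta)$ is necessary on every network (Theorem 3).

The upper bounds rest on a Lyapunov function built from the convex conjugate of the objective restricted to the slow modes. Conjugates are the usual tool for dual methods [15]; here the point is that the function contains no step size. The local relaxation time is essentially the reciprocal of the spectral profile [16]. The idea that rare regions of volume $\log n$ determine an extreme eigenvalue comes from the study of random walks among obstacles [17].

The rest of the paper is organized as follows. Section II states the assumptions and the method. Section III gives the main results. Section IV collects auxiliary facts, and Section V proves the three key lemmas. Section VI works out examples, and Section VII concludes.

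*Notations:* The matrix $\mathbf x\in\mathbb R^{n\times p}$ has rows $(x^i)^T$, and $\mathbf f(\mathbf x)=\sum_i f_i(x^i)$. The minimizer of $f$ is $x^*$, and $\mathbf x^*=\mathbf 1(x^*)^T$. We write $J=\frac1n\mathbf 1\mathbf 1^T$ and $P=W^R$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_2$ is the operator norm.

## II. DGM-BB-C and Its Inner Loop

We use the following assumptions.

**Assumption 1 (Objectives).** Each $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient, where $0<\mu\le\mu_i\le L_i\le L$. We put $\kappa=L/\mu$.

**Assumption 2 (Network).** The graph is connected and $n\ge2$. The matrix $W=[w_{ij}]$ is symmetric, doubly stochastic and positive semidefinite. For $i\ne j$, we have $w_{ij}\ge w>0$ if $i$ and $j$ are adjacent, and $w_{ij}=0$ otherwise.

Assumption 2 is in force throughout. Lazy Metropolis weights satisfy it with $w=1/(2d_{\max})$, where $d_{\max}$ is the largest degree. Under this assumption, $\delta<1$ is the second largest eigenvalue of $W$.

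### A. The Algorithm

Starting from any $\mathbf x_0$, any $\alpha_0^i>0$ and $\mathbf y_0=\nabla\mathbf f(\mathbf x_0)$, DGM-BB-C iterates

$$
\mathbf x_{k+1}=P[\mathbf x_k-D_k\mathbf y_k],\qquad
\mathbf y_{k+1}=P[\mathbf y_k+\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)], \tag{1}
$$

where $D_k=\operatorname{diag}(\alpha_k^i)$. For $k\ge1$, let $s_k^i=x_k^i-x_{k-1}^i$ and $z_k^i=\nabla f_i(x_k^i)-\nabla f_i(x_{k-1}^i)$. Agent $i$ uses the long or the short BB step size,

$$
\alpha_k^i=\frac{\|s_k^i\|^2}{\langle s_k^i,z_k^i\rangle}\qquad\text{or}\qquad
\alpha_k^i=\frac{\langle s_k^i,z_k^i\rangle}{\|z_k^i\|^2}.
$$

By [3, Lemma 1], applied to each agent,

$$
1/L_i\le\alpha_k^i\le1/\mu_i\qquad(k\ge1). \tag{2}
$$

If $z_k^i=0$, the agent may take any value satisfying (2).

### B. Slow Modes and Local Relaxation Times

For $\omega\in[0,1)$, let $\Pi_\omega$ be the orthogonal projector onto the span of the eigenvectors of $W$ with eigenvalues greater than $\omega$. Let $\mathcal S_\omega=\{\mathbf u\in\mathbb R^{n\times p}:\Pi_\omega\mathbf u=\mathbf u\}$. We define the condition number of the slow modes by

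$$
\kappa_\omega=\|\Pi_\omega\operatorname{diag}(L_i)\Pi_\omega\|_2\;\|\Pi_\omega\operatorname{diag}(1/\mu_i)\Pi_\omega\|_2 .
$$

It is nonincreasing in $\omega$, with $\kappa_0\le\kappa$ and $\kappa_\delta=(\frac1n\sum_iL_i)(\frac1n\sum_i1/\mu_i)$.

For $u\in\mathbb R^n$, let

$$
Q(u)=u^T(I-W)u=\sum_{\text{edges }\{i,j\}}w_{ij}(u_i-u_j)^2.
$$

For real $1\le m<n$, the *local relaxation time* is

$$
T(m)=\max\{\|u\|^2/Q(u):\ u\ne0\text{ has at most }m\text{ nonzero entries}\}.
$$

It is nondecreasing in $m$. It measures how long the random walk with transition matrix $W$ can be held in a set of $m$ agents.

## III. Main Results

In this section, we prove three theorems. Each is preceded by the lemma on which it rests. The first lemma allows general step operators, which we need for sensing problems.

**Lemma 1.** Let the $f_i$ be convex and differentiable. Let (1) hold with $\mathbf y_0=\nabla\mathbf f(\mathbf x_0)$ and with self-adjoint linear operators $D_k$ on $\mathbb R^{n\times p}$. Suppose that, for some $\omega\in[0,1)$, $\Gamma\ge1$, $\sigma\in(0,1]$ and $h\in[1,2-\sigma]$:

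(i) $\nabla\mathbf f$ is $\Gamma$-Lipschitz, and $\|D_k\|_2\le\Gamma$ for $k\ge1$;

(ii) the restriction of $\mathbf f$ to $\mathcal S_\omega$ is $(1/h)$-strongly convex and has a $1$-Lipschitz gradient;

(iii) $(h-1+\sigma)\|\mathbf u\|^2\le\langle\mathbf u,D_k\mathbf u\rangle\le(2-\sigma)\|\mathbf u\|^2$ for $\mathbf u\in\mathcal S_\omega$ and $k\ge1$.

If $\omega^R\le\sigma/(300\Gamma^2)$, then there is $M>0$ such that, for all $k$,

$$
\|\mathbf x_k-\mathbf x^*\|\le M\Big(1-\frac{\sigma(1-\delta^R)^2}{32}\Big)^k. \tag{3}
$$

*Proof.* See Section V-A. ∎

**Theorem 1.** Let Assumption 1 hold. Suppose that some $\omega\in[0,1)$ satisfies

$$
\kappa_\omega<2\qquad\text{and}\qquad\omega^R\le\frac{2-\kappa_\omega}{300\,\kappa^2}. \tag{4}
$$

Then, from every initialization, DGM-BB-C satisfies (3) with $\sigma=2-\kappa_\omega$. In particular, if $L<2\mu$, it converges geometrically for every $R\ge1$.

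*Proof.* Let $\hat L$ and $\hat h$ be the two factors of $\kappa_\omega$. For $\mathbf u\in\mathcal S_\omega$ with $\|\mathbf u\|=1$, we have

$$
\sum_iL_i\|u^i\|^2\le\hat L,\qquad\sum_i\|u^i\|^2/\mu_i\le\hat h.
$$

The Cauchy–Schwarz inequality then gives

$$
\sum_i\|u^i\|^2/L_i\ge1/\hat L,\qquad\sum_i\mu_i\|u^i\|^2\ge1/\hat h.
$$

Hence the restriction of $\mathbf f$ to $\mathcal S_\omega$ is $(1/\hat h)$-strongly convex with an $\hat L$-Lipschitz gradient, and $\kappa_\omega\ge1$. By (2), we also have $1/\hat L\le\langle\mathbf u,D_k\mathbf u\rangle\le\hat h$.

Replace $\mathbf f,\mathbf y_k,D_k$ by $\mathbf f/\hat L,\ \mathbf y_k/\hat L,\ \hat LD_k$. This preserves (1). Since $\mu\le\hat L\le L$, Lemma 1 applies with $\Gamma=\kappa$, $h=\kappa_\omega$ and $\sigma=2-\kappa_\omega$. For the last claim, take $\omega=0$. ∎

**Remark 1.** The choice $\omega=\delta$ gives a requirement on $R$ of the kind found in [3], and any smaller admissible $\omega$ removes the spectral gap from it. Condition (4) concerns the data, whereas the hypothesis in [3] concerns the step sizes produced during the run. Neither contains the other.

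**Remark 2.** Condition (4) can be verified from neighborhood averages. For a positive vector $c$ and an integer $r\ge1$, the norm of $W^{r/2}\operatorname{diag}(c)W^{r/2}$ is the spectral radius of $W^r\operatorname{diag}(c)$, which is at most its largest row sum. Thus, for $\omega>0$,

$$
\kappa_\omega\le\omega^{-2r}\,\max_i\sum_j(W^r)_{ij}L_j\;\max_i\sum_j(W^r)_{ij}/\mu_j .
$$

We next show that independent coefficients look constant to the slow modes.

**Lemma 2.** Let $c_1,\dots,c_n$ be independent, with $\mathbb Ec_i=0$ and $|c_i|\le1$, and let $\varepsilon\in(0,1)$. There is a constant $C_1$, depending only on $\varepsilon$ and $w$, with the following property. If $C_1\ln n<n$ and

$$
\omega=1-\frac1{C_1T(C_1\ln n)}, \tag{5}
$$

then $\|\Pi_\omega\operatorname{diag}(c_i)\Pi_\omega\|_2\le2\varepsilon$ with probability at least $1-2n^{-2}$.

*Proof.* See Section V-B. ∎

**Theorem 2.** Consider either of the following models.

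(a) *General objectives.* The pairs $(\mu_i,L_i)$ are i.i.d., and $\theta:=\mathbb E[L_1]\,\mathbb E[1/\mu_1]<2$. The $f_i$ are arbitrary functions satisfying Assumption 1, and may be chosen after the pairs are drawn.

(b) *Sensing.* Here $f_i(x)=\frac12\|M_ix-b_i\|^2$, with i.i.d. nonzero matrices $M_i$ and arbitrary $b_i$. The least positive eigenvalue $\mu_i$ and the largest eigenvalue $L_i$ of $A_i=M_i^TM_i$ lie in $[\mu,L]\subset(0,\infty)$. The matrix $\bar A=\mathbb EA_1$ is positive definite, and $\theta:=\lambda_{\max}(\bar A)\,\mathbb E[1/\mu_1]<2$. Agents with singular $A_i$ use the short step size.

Then there are $C$ and $n_0$, depending only on the law and on $w$, such that the following holds for $n\ge n_0$ with probability at least $1-1/n$. For every

$$
R\ge C\,T(C\ln n), \tag{6}
$$

DGM-BB-C converges geometrically to $\mathbf x^*$ from every initialization. In particular, $R\ge(C^3/w)\ln^2n$ suffices.

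*Proof.* (a) Apply Lemma 2 to $(L_i-\mathbb EL_1)/L$ and to $\mu(1/\mu_i-\mathbb E[1/\mu_1])$. For a small enough $\varepsilon$, we obtain $\kappa_\omega\le1+\theta/2<2$ with probability at least $1-4n^{-2}$. By (5),

$$
\omega^R\le\exp\big(-R/(C_1T(C_1\ln n))\big). \tag{7}
$$

So (6) implies (4) when $C$ is large enough.

(b) The short step size equals $s^TA_is/s^TA_i^2s$ with $s=s_k^i$, so (2) also holds for singular $A_i$. Choose $\varepsilon,\sigma\in(0,1)$ so small that $h=(1+\varepsilon)/(1-\varepsilon)$ satisfies

$$
h\le2-\sigma,\qquad h-1+\sigma\le\lambda_{\min}(\bar A)/L,\qquad(1+\varepsilon)^2\theta\le2-\sigma .
$$

Apply Lemma 2, after centering and scaling, to $1/\mu_i$ and to each of the $p^2$ entries of $\bar A^{-1/2}A_i\bar A^{-1/2}$. Use a common, sufficiently small tolerance. With probability at least $1-2(p^2+1)n^{-2}$, all $\mathbf u\in\mathcal S_\omega$ satisfy

$$
\Big|\sum_i(u^i)^T\bar A^{-1/2}A_i\bar A^{-1/2}u^i-\|\mathbf u\|^2\Big|\le\varepsilon\|\mathbf u\|^2,\qquad
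\sum_i\frac{\|u^i\|^2}{\mu_i}\le(1+\varepsilon)\,\mathbb E[1/\mu_1]\,\|\mathbf u\|^2 .
$$

Let $H=((1+\varepsilon)\bar A)^{1/2}$. The variables $\mathbf x_kH$ and $\mathbf y_kH^{-1}$ obey (1) for the functions $f_i(H^{-1}\,\cdot\,)$ and the step operators $\mathbf u\mapsto D_k\mathbf uH^2$.

The first inequality above gives (ii) of Lemma 1. Since $\mathbf uH\in\mathcal S_\omega$, the second inequality and (2) give

$$
\frac{\lambda_{\min}(\bar A)}{L}\|\mathbf u\|^2\le\sum_i\alpha_k^i\|Hu^i\|^2\le(1+\varepsilon)^2\theta\,\|\mathbf u\|^2,
$$

which implies (iii). Condition (i) holds with $\Gamma=\max\{L/\lambda_{\min}(\bar A),\,2L/\mu\}$. By (7), Lemma 1 applies when $C$ is large enough.

The last claim follows from Lemma 5(i) below. ∎

We now turn to lower bounds. Consider

$$
f_i(x)=\tfrac12a_i\|x-b_i\|^2,\qquad a_i>0. \tag{8}
$$

Here $\mu_i=L_i=a_i$, and both BB step sizes equal $1/a_i$. We say that the method *diverges* if, for every choice of the initial step sizes, $\{\mathbf x_k\}$ is unbounded for Lebesgue almost every $(b_1,\dots,b_n,\mathbf x_0)$. Let $\rho_R=\max_iP_{ii}$. The next lemma shows that one bad region causes divergence.

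**Lemma 3.** Let $0<a_-<a_+$, $K=(a_++a_-)^2/(4a_+a_-)$ and $\varepsilon\ge0$. Suppose that a unit vector $u\in\mathbb R^n$ satisfies

$$
\sqrt K\,\big(1-\rho_R-R\,Q(u)\big)>\sqrt2\,(1+\varepsilon). \tag{9}
$$

Then there are $a_i^\circ\in\{a_-,a_+\}$ such that DGM-BB-C diverges on (8) whenever $(1+\varepsilon)^{-1}\le a_i/a_i^\circ\le1+\varepsilon$ for all $i$ in the support of $u$. The remaining $a_i$ are arbitrary.

*Proof.* See Section V-C. ∎

We call $W$ *vertex-transitive* if the permutations of the agents that preserve $W$ act transitively.

**Theorem 3.** (a) Let $W$ be vertex-transitive. Let the $a_i$ be i.i.d., with a law whose support has minimum $\mu>0$ and maximum $L>(3+2\sqrt2)\mu$. There are $c>0$, $R_0$ and $n_0$, depending only on the law and on $w$, such that the following holds for $n\ge n_0$ with probability at least $1-1/n$. DGM-BB-C diverges on (8) for every $R$ with

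$$
R_0\le R\le c\,T(c\ln n). \tag{10}
$$

(b) Let $W$ be any matrix satisfying Assumption 2, with $n\ge20$. For every $R$ with

$$
\frac{80000}{w}\le R\le\frac1{20(1-\delta)},
$$

there are $a_i\in\{\frac13,1,3\}$ such that $\kappa_\delta\le16/9$ and DGM-BB-C diverges on (8).

*Proof.* (a) Take $a_-=\mu$ and $a_+=L$, so that $K>2$. Fix $\varepsilon\in(0,\frac12)$ with $\sqrt K(1-2\varepsilon)>\sqrt2(1+\varepsilon)$. By Lemma 5(ii), we can choose $R_0$ and $n_0$ such that $\rho_R\le\varepsilon$ for $R\ge R_0$ and $n\ge n_0$.

Let $\pi_0\in(0,1)$ be the smaller of $\Pr(a_1\le(1+\varepsilon)\mu)$ and $\Pr(a_1\ge L/(1+\varepsilon))$. Put

$$
c=\min\Big\{\varepsilon,\ \frac1{2\ln(1/\pi_0)}\Big\},\qquad m=c\ln n .
$$

Let $u$ be a unit vector attaining $T(m)$. For $R$ as in (10), we have $RQ(u)\le\varepsilon$. So (9) holds for $u$ and for all its images under the symmetries of $W$.

Take a maximal family of such images with disjoint supports, and let $\ell$ be its size. The support of a uniformly random image meets their union with probability at most $\ell m^2/n$. By maximality this probability is $1$, so $\ell\ge n/m^2$.

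For a fixed $R$, each of these supports carries the pattern of Lemma 3 with probability at least $\pi_0^m\ge n^{-1/2}$, independently of the others. Hence none does with probability at most $\exp(-\sqrt n/m^2)$. By Lemma 5(i), at most $m^2/w$ values of $R$ satisfy (10). A union bound completes the proof for large $n$.

(b) Take an eigenvector $v$ of $W$ for $\delta$. It has entries of both signs, and we may assume that at most $n/2$ of them are positive. Let $v_+$ be its positive part. Since $W$ has nonnegative entries,

$$
v_+^TWv_+\ge v_+^TWv=\delta\|v_+\|^2.
$$

So $u=v_+/\|v_+\|$ satisfies $RQ(u)\le R(1-\delta)\le1/20$. Lemma 5(ii) with $\ell=20$ gives $\rho_R\le1/10$.

For $a_-=\frac13$ and $a_+=3$ we have $\sqrt K=\frac53$, and $\frac53\cdot\frac{17}{20}>\sqrt2$. Apply Lemma 3 with $\varepsilon=0$, and set $a_i=1$ outside the support of $u$. Finally,

$$
\sqrt{\kappa_\delta}\le\frac1n\sum_i\frac{a_i+1/a_i}{2}\le\frac12\Big(\frac53+1\Big)=\frac43.\qquad∎
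$$

**Remark 3.** The bounds (6) and (10) differ only in their constants. Part (b) is also sharp in order: by Theorem 1 with $\omega=\delta$, every instance with $\kappa\le9$ and $\kappa_\delta\le16/9$ converges once $R\ge12/(1-\delta)$.

**Remark 4.** The number $2$ in the hypotheses $\kappa_\omega<2$ and $\theta<2$ cannot be increased. Let $A=\operatorname{diag}(a_i)$. Step 2 of Section V-C shows divergence whenever $\|A^{1/2}(I-P)A^{-1/2}\|_2>\sqrt2$. As $R\to\infty$, this matrix tends to a projector, whose norm equals that of its complement, $\|A^{1/2}JA^{-1/2}\|_2=\sqrt{\kappa_\delta}$. So $\kappa_\delta>2$ gives divergence on (8) for all large $R$.

**Remark 5.** The spectral gap leaves the condition for convergence, but it necessarily remains in the rate. If all $a_i=1$ in (8), equation (20) below shows that the slowest mode contracts by exactly $1-(1-\delta^R)^2$. We therefore do not claim that a short inner loop lowers the total communication cost.

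## IV. Auxiliary Relations

In this section, we record three tools. Lemma 4 is standard convex analysis. Lemma 5 bounds the network quantities, and Lemma 6 controls sums of independent variables over connected sets.

**Lemma 4** ([18, Prop. 12.60], [19, Thm. 2.1.12]). Let $F$ be a $(1/h)$-strongly convex function on a Euclidean space, with a $1$-Lipschitz gradient. Then its conjugate $\varphi$ is $1$-strongly convex, and $\nabla\varphi=(\nabla F)^{-1}$ is $h$-Lipschitz. Moreover, for all $d$ and $v$,

$$
\Big\|\nabla\varphi(d+v)-\nabla\varphi(d)-\frac{h+1}2v\Big\|\le\frac{h-1}2\|v\|. \tag{11}
$$

**Lemma 5.** (i) For $1\le m<n$, we have $1\le T(m)\le m^2/w$. If $m\le n/2$, then also $T(m)\le2/(1-\delta)$.

(ii) For every integer $1\le\ell\le n$, we have $\rho_R\le1/\ell+\ell/\sqrt{2wR}$.

*Proof.* (i) The lower bound follows from $I-W\preceq I$. Let $u$ have at most $m$ nonzero entries. A path of at most $m$ edges joins an entry of largest modulus to a zero entry. Therefore

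$$
Q(u)\ge\frac wm\max_iu_i^2\ge\frac w{m^2}\|u\|^2.
$$

If $m\le n/2$, then $\|Ju\|^2\le\|u\|^2/2$, and so $Q(u)\ge(1-\delta)\|u\|^2/2$.

(ii) Let $u$ be the $i$th column of $P$. Then $Q(u)\le\max_{0\le t\le1}t^{2R}(1-t)\le1/(2R)$. Hence adjacent entries of $u$ differ by at most $1/\sqrt{2wR}$. Summing $u$ over a connected set of $\ell$ agents containing $i$ gives $1\ge\ell\,(P_{ii}-\ell/\sqrt{2wR})$. ∎

For a set $S$ of agents, write $c(S)=\sum_{i\in S}c_i$ and $\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}w_{ij}$.

**Lemma 6.** Let $c_i$ and $\varepsilon$ be as in Lemma 2, and put $m=12\varepsilon^{-2}\ln n$. There is $B$, depending only on $\varepsilon$ and $w$, such that with probability at least $1-n^{-2}$, every connected set $S$ with $|S|>m$ satisfies

$$
c(S)\le\varepsilon|S|+B\operatorname{cut}(S).
$$

*Proof.* We count connected sets by the classical percolation argument [20]. Let $\beta=\varepsilon^2/4$ and $\gamma=-\ln(1-e^{-\beta})$. Let $\partial S$ be the set of agents outside $S$ that are adjacent to $S$.

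Keep each agent independently with probability $e^{-\beta}$. A nonempty connected set $S$ is a component of the kept agents with probability $e^{-\beta|S|-\gamma|\partial S|}$. There are at most $n$ components, so

$$
\sum_{S\text{ connected}}e^{-\beta|S|-\gamma|\partial S|}\le n.
$$

Hoeffding's lemma gives $\mathbb Ee^{\varepsilon c(S)}\le e^{\varepsilon^2|S|/2}$. By Markov's inequality,

$$
\Pr\big(c(S)>\varepsilon|S|+\gamma|\partial S|/\varepsilon\big)\le e^{-2\beta|S|-\gamma|\partial S|}.
$$

The sum of these bounds over connected $S$ with $|S|>m$ is at most $ne^{-\beta m}=n^{-2}$. Since $|\partial S|\le\operatorname{cut}(S)/w$, we may take $B=\gamma/(\varepsilon w)$. ∎

## V. Convergence Analysis

### A. Proof of Lemma 1

Write $\Pi=\Pi_\omega$, $\mathcal S=\mathcal S_\omega$ and $\eta=\omega^R$. The matrices $P$ and $\Pi$ commute, and $\|P(I-\Pi)\|_2\le\eta$. The space $\mathcal S$ contains all matrices with equal rows, so $x^*$ exists and is unique by (ii).

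Translate so that $\mathbf x^*=0$, and subtract from $\mathbf f$ its tangent function at $0$. We leave $\mathbf y_k$ unchanged. This preserves (1), and now $\mathbf f(0)=0$ and $\nabla\mathbf f(0)=0$. Put $\mathbf g_k=\nabla\mathbf f(\mathbf x_k)$. The subtracted gradient has zero column sums and $\mathbf 1^TP=\mathbf 1^T$, so $\mathbf 1^T(\mathbf g_k-\mathbf y_k)=0$ for all $k$. From now on, $k\ge1$.

**Step 1: Rewrite the slow modes in dual variables.**

Let $\varphi:\mathcal S\to\mathbb R$ be the conjugate of the restriction of $\mathbf f$ to $\mathcal S$. That restriction has gradient $\Pi\nabla\mathbf f$. By Lemma 4, we have $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\varphi(\mathbf d)\ge\frac12\|\mathbf d\|^2$. Define

$$
\hat{\mathbf y}_k=\Pi\mathbf y_k,\qquad
\mathbf d_k=\Pi\mathbf g_k-\hat{\mathbf y}_k,\qquad
\mathbf v_k=\Pi\mathbf g_{k+1}-\mathbf d_k,\qquad
\hat{\mathbf x}_k=\nabla\varphi(\Pi\mathbf g_k).
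$$

Then $\mathbf 1^T\mathbf d_k=0$, and the second equation of (1) gives

$$
\hat{\mathbf y}_{k+1}=P\mathbf v_k,\qquad\mathbf d_{k+1}=\mathbf d_k+(I-P)\mathbf v_k. \tag{12}
$$

Let $X_k=\|(I-\Pi)\mathbf x_k\|$, $Y_k=\|(I-\Pi)\mathbf y_k\|$ and $\mathbf e_k=\hat{\mathbf x}_k-\Pi\mathbf x_k$. Since $\Pi\mathbf x_k=\nabla\varphi(\Pi\nabla\mathbf f(\Pi\mathbf x_k))$ and $h\le2$,

$$
\|\mathbf e_k\|\le2\Gamma X_k,\qquad\|\mathbf x_k-\hat{\mathbf x}_k\|\le3\Gamma X_k. \tag{13}
$$

Applying $\Pi$ to the first equation of (1) gives

$$
\hat{\mathbf x}_{k+1}=P(\hat{\mathbf x}_k-\Pi D_k\hat{\mathbf y}_k)+\mathbf r_k,\qquad
\mathbf r_k=\mathbf e_{k+1}-P\mathbf e_k-P\Pi D_k(I-\Pi)\mathbf y_k. \tag{14}
$$

**Step 2: Prove descent for the slow modes.**

Put $\mathbf q_k=\nabla\varphi(\mathbf d_k)$ and

$$
\boldsymbol\xi_k=\nabla\varphi(\mathbf d_k+\mathbf v_k)-\mathbf q_k,\qquad
\boldsymbol\zeta_k=\nabla\varphi(\mathbf d_k+\hat{\mathbf y}_k)-\mathbf q_k-\Pi D_k\hat{\mathbf y}_k .
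$$

Equation (14) reads $\mathbf q_k+\boldsymbol\xi_k=P(\mathbf q_k+\boldsymbol\zeta_k)+\mathbf r_k$, that is,

$$
(I-P)\mathbf q_k=-\boldsymbol\xi_k+P\boldsymbol\zeta_k+\mathbf r_k. \tag{15}
$$

Lemma 4 gives $\langle\boldsymbol\xi_k,\mathbf v_k\rangle\ge\|\mathbf v_k\|^2$ and $\|\boldsymbol\xi_k\|\le2\|\mathbf v_k\|$. By (iii), the self-adjoint operator $\Pi D_k-\frac{h+1}2I$ on $\mathcal S$ has norm at most $\frac{3-h}2-\sigma$. Adding (11), we obtain

$$
\|\boldsymbol\zeta_k\|\le(1-\sigma)\|\hat{\mathbf y}_k\|.
$$

Since $0\preceq P\preceq I$, we also have $\|(I-P)\mathbf v_k\|^2\le\|\mathbf v_k\|^2-\|\hat{\mathbf y}_{k+1}\|^2$. Using (12), (15) and $h\le2-\sigma$, we find

$$
\begin{aligned}
\varphi(\mathbf d_{k+1})-\varphi(\mathbf d_k)
&\le\langle(I-P)\mathbf q_k,\mathbf v_k\rangle+\frac h2\|(I-P)\mathbf v_k\|^2\\
&\le-\|\mathbf v_k\|^2+\frac{1-\sigma}2\big(\|\hat{\mathbf y}_k\|^2+\|\hat{\mathbf y}_{k+1}\|^2\big)+\|\mathbf r_k\|\|\mathbf v_k\|\\
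&\quad+\Big(1-\frac\sigma2\Big)\big(\|\mathbf v_k\|^2-\|\hat{\mathbf y}_{k+1}\|^2\big).
\end{aligned}
$$

Thus $E_k=\varphi(\mathbf d_k)+\frac12\|\hat{\mathbf y}_k\|^2$ satisfies

$$
E_{k+1}-E_k\le-\frac\sigma2\big(\|\mathbf v_k\|^2+\|\hat{\mathbf y}_k\|^2\big)+\|\mathbf r_k\|\|\mathbf v_k\|. \tag{16}
$$

**Step 3: Bound the fast modes.**

Let

$$
U_k=\frac{20\Gamma}\sigma(X_k+Y_k),\qquad N_k=\big(\|\mathbf v_k\|^2+\|\hat{\mathbf y}_k\|^2+U_k^2\big)^{1/2}.
$$

Then $X_k+Y_k\le\sigma N_k/(20\Gamma)$. By (1) and the hypothesis on $\eta$,

$$
X_{k+1}\le\eta\big(X_k+\Gamma Y_k+\Gamma\|\hat{\mathbf y}_k\|\big)\le2\eta\Gamma N_k\le\frac{\sigma N_k}{150\Gamma}.
$$

Since $\Pi(\mathbf g_{k+1}-\mathbf g_k)=\mathbf v_k-\hat{\mathbf y}_k$, it follows from (13) that

$$
\|\mathbf x_{k+1}-\mathbf x_k\|\le2\|\mathbf v_k-\hat{\mathbf y}_k\|+3\Gamma(X_k+X_{k+1})\le4N_k.
$$

Hence $Y_{k+1}\le\eta(Y_k+4\Gamma N_k)\le5\eta\Gamma N_k$. Together with (13) and (14), these estimates give

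$$
U_{k+1}\le\frac{140\eta\Gamma^2}\sigma N_k\le\frac{N_k}2,\qquad
\|\mathbf r_k\|\le2\Gamma(X_{k+1}+X_k+Y_k)\le\frac{\sigma N_k}8. \tag{17}
$$

Let $V_k=E_k+\frac\sigma2U_k^2$. By (16) and (17),

$$
V_{k+1}-V_k\le-\frac\sigma2N_k^2+\frac\sigma8N_k^2+\frac\sigma8N_k^2=-\frac\sigma4N_k^2. \tag{18}
$$

**Step 4: Derive the rate.**

This is the only step in which $\delta$ appears. Strong convexity of $\varphi$, together with $\varphi(0)=0$ and $\mathbf 1^T\mathbf d_k=0$, gives

$$
\varphi(\mathbf d_k)\le\langle(I-J)\mathbf q_k,\mathbf d_k\rangle-\tfrac12\|\mathbf d_k\|^2
\le\tfrac12\|(I-J)\mathbf q_k\|^2\le\frac{\|(I-P)\mathbf q_k\|^2}{2(1-\delta^R)^2}.
$$

By (15) and (17),

$$
\|(I-P)\mathbf q_k\|\le2\|\mathbf v_k\|+\|\hat{\mathbf y}_k\|+\|\mathbf r_k\|\le(\sqrt5+\tfrac18)N_k.
$$

Therefore $V_k\le\varphi(\mathbf d_k)+\frac12N_k^2\le4N_k^2/(1-\delta^R)^2$. Now (18) yields

$$
V_{k+1}\le\Big(1-\frac{\sigma(1-\delta^R)^2}{16}\Big)V_k .
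$$

Finally, (13) gives $\|\mathbf x_k\|\le2(\|\mathbf d_k\|+\|\hat{\mathbf y}_k\|)+3\Gamma X_k\le5\sqrt{V_k}$. Since $\sqrt{1-t}\le1-t/2$, we obtain (3). ∎

### B. Proof of Lemma 2

Let $m$ and $B$ be as in Lemma 6. Put $C_0=2+\sqrt2B$ and $C_1=\max\{12,C_0^2\}/\varepsilon^2$. We work on the event of Lemma 6.

A unit vector $u$ in the range of $\Pi_\omega$ satisfies $Q(u)\le1-\omega$. Replacing each $u_i$ by $|u_i|$ does not increase $Q(u)$ and does not change $\sum_ic_iu_i^2$. So it suffices to bound this sum for unit vectors $u\ge0$ with $Q(u)\le1-\omega$.

**Step 1: Integrate over the level sets.**

For $t\ge0$, let $S_t=\{i:u_i>t\}$. Call a connected component of $S_t$ *small* if it has at most $m$ agents, and let $S_t'$ be the union of the small components. Apply Lemma 6 to the other components, and use $c_i\le1$ on $S_t'$. This gives

$$
c(S_t)\le\varepsilon|S_t|+B\operatorname{cut}(S_t)+|S_t'|.
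$$

Let $u_i'$ be the Lebesgue measure of $\{t\ge0:i\in S_t'\}$, which is a subset of $[0,u_i)$. Multiplying by $2t$ and integrating, we get

$$
\begin{aligned}
\sum_ic_iu_i^2&\le\varepsilon+B\sum_{\text{edges}}w_{ij}|u_i^2-u_j^2|+2\sum_iu_iu_i'\\
&\le\varepsilon+B\sqrt{2Q(u)}+2\|u'\|.
\end{aligned}\tag{19}
$$

The second line uses the Cauchy–Schwarz inequality and $\sum_{\text{edges}}w_{ij}(u_i+u_j)^2\le2$.

**Step 2: Bound $\|u'\|$.**

Let $i$ and $j$ be adjacent. For $t<\min\{u_i,u_j\}$ they lie in the same component of $S_t$. For $t\ge\max\{u_i,u_j\}$ neither lies in $S_t$. Hence $|u_i'-u_j'|\le|u_i-u_j|$, and $Q(u')\le Q(u)$.

If a component of $S_{t_1}$ meets or is adjacent to a component of $S_{t_2}$, with $t_1\le t_2$, then the first contains the second. So the inclusion-maximal small components, taken over all $t$, are pairwise disjoint and nonadjacent. They cover the support of $u'$.

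Both $\|u'\|^2$ and $Q(u')$ are therefore sums over the restrictions of $u'$ to these sets, each of which has at most $m$ agents. It follows that $\|u'\|^2\le T(m)Q(u')\le T(m)Q(u)$.

Since $T(m)\ge1$ and $m\le C_1\ln n$, relations (19) and (5) give

$$
\sum_ic_iu_i^2\le\varepsilon+C_0\sqrt{T(m)(1-\omega)}\le2\varepsilon.
$$

The same argument applied to $-c_i$ completes the proof. ∎

### C. Proof of Lemma 3

Let $A=\operatorname{diag}(a_i)$ and $G=A^{1/2}(I-P)A^{-1/2}$.

**Step 1: Choose a pattern for which $\|G\|_2>\sqrt2$.**

For independent uniform signs $\tau_i$, let $\tilde u_i=\tau_iu_i$. Then

$$
\mathbb E\,\tilde u^T(I-P)\tilde u=\sum_iu_i^2(1-P_{ii})\ge1-\rho_R.
$$

Fix signs with $\tilde u^T(I-P)\tilde u\ge1-\rho_R$. Put $\bar a=(a_++a_-)/2$, $a'=(a_+-a_-)/2$ and $a_i^\circ=\bar a+a'\tau_i$. The matrix $A_\circ=\operatorname{diag}(a_i^\circ)$ satisfies

$$
A_\circ\tilde u=\bar a\tilde u+a'u,\qquad A_\circ^{-1}\tilde u=\frac{\bar a\tilde u-a'u}{a_+a_-}.
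$$

Since $I-P\preceq R(I-W)$, we obtain

$$
(A_\circ\tilde u)^T(I-P)A_\circ^{-1}\tilde u
=K\,\tilde u^T(I-P)\tilde u-(K-1)\,u^T(I-P)u\ge K\big(1-\rho_R-RQ(u)\big).
$$

The left side is at most

$$
\|G\|_2\,\|A^{-1/2}A_\circ\tilde u\|\,\|A^{1/2}A_\circ^{-1}\tilde u\|
\le(1+\varepsilon)\|G\|_2\sqrt{(\tilde u^TA_\circ\tilde u)(\tilde u^TA_\circ^{-1}\tilde u)} .
$$

The product under the root equals $(\bar a^2-a'^2(u^T\tilde u)^2)/(a_+a_-)\le K$. So (9) gives $\|G\|_2>\sqrt2$.

**Step 2: Show that $\|G\|_2>\sqrt2$ implies divergence.**

The $p$ coordinates evolve separately, so we may take $p=1$. Let $\mathbf d_k=A(\mathbf x_k-\mathbf x^*)-\mathbf y_k$, which satisfies $\mathbf 1^T\mathbf d_k=0$. For $k\ge1$ we have $D_k=A^{-1}$, and (1) becomes

$$
\mathbf x_{k+1}-\mathbf x^*=PA^{-1}\mathbf d_k,\qquad
\mathbf d_{k+1}=P\mathbf d_k+(I-P)A(\mathbf x_{k+1}-\mathbf x^*).
$$

Eliminating $\mathbf x_{k+1}$ gives

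$$
A^{-1/2}\mathbf d_{k+1}=(I-G^TG)\,A^{-1/2}\mathbf d_k. \tag{20}
$$

Let $e$ be a unit eigenvector of $G^TG$ for the eigenvalue $\|G\|_2^2>2$. By (20), the sequence $\{\mathbf d_k\}$ is unbounded unless $e^TA^{-1/2}\mathbf d_1=0$.

The quantity $e^TA^{-1/2}\mathbf d_1$ is a linear function of $(b,\mathbf x_0)$, and we check that it is not identically zero. Since $GA^{1/2}\mathbf 1=0$, we have $\mathbf 1^TA^{1/2}e=0$. The choice $\mathbf x_0=b=A^{-1/2}e$ therefore gives $\mathbf x^*=0$, $\mathbf y_0=0$ and $\mathbf d_0=A^{1/2}e$. As $\mathbf y_0=0$, equation (20) also holds for $k=0$. Hence $e^TA^{-1/2}\mathbf d_1=1-\|G\|_2^2\ne0$.

Thus $\{\mathbf d_k\}$ is unbounded for almost every $(b,\mathbf x_0)$. Finally,

$$
\|\mathbf d_{k+1}\|\le\delta^R\|\mathbf d_k\|+\|A\|_2\|\mathbf x_{k+1}-\mathbf x^*\|,
$$

so $\{\mathbf x_k\}$ is unbounded whenever $\{\mathbf d_k\}$ is. ∎

## VI. Examples

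In this section, we evaluate the bounds analytically. The constants in our theorems have not been optimized, and the comparisons concern growth in $n$.

Consider (8) with i.i.d. coefficients, where $a_i=1$ with probability $0.95$ and $a_i=1/9$ otherwise. Then $\kappa=9$, $\mathbb E[1/a_1]=1.4$ and $\theta<1.34$, so Theorems 2 and 3(a) both apply. The average step size tends to $1.4<2-1/9$, so the step size hypothesis of [3] also holds with high probability.

Let $R^*$ be the least integer such that the method converges for all $R\ge R^*$, all $b_i$ and all initializations.

*(i) Rings.* Take $w_{ii}=\frac12$ and edge weights $\frac14$. Then $1-\delta=\sin^2(\pi/n)$, and $T(m)=\sin^{-2}\frac{\pi}{2(m+1)}$ for integers $m<n$. The condition in [3] requires $\delta^R<1/10$, and hence $R>0.23\,n^2$ for large $n$. In contrast, with probability at least $1-2/n$,

$$
R^*=\Theta(\log^2n).
$$

So the universal bound in Theorem 2 is attained.

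*(ii) Tori.* Consider the $\nu$-dimensional torus with equal sides and lazy uniform weights. For $m=O(\log n)$ and large $n$, connected sets of $m$ agents embed in $\mathbb Z^\nu$. The Faber–Krahn inequality on $\mathbb Z^\nu$ states that $Q(u)\ge c_\nu m^{-2/\nu}\|u\|^2$ when $u$ has at most $m$ nonzero entries [21]. A product of sines on a cube attains this order, so $T(m)=\Theta(m^{2/\nu})$. With probability at least $1-2/n$,

$$
R^*=\Theta\big((\log n)^{2/\nu}\big),
$$

whereas $1/(1-\delta)=\Theta(n^{2/\nu})$.

*(iii) Underdetermined sensing.* In model (b) of Theorem 2, suppose that each agent has fewer than $p$ measurements and that $L<2\mu$. Then $\theta\le L/\mu<2$, however ill conditioned $\bar A$ is. No local objective is strongly convex. Still, $O(\log^2n)$ inner iterations suffice for the short step size on every network of bounded degree.

## VII. Conclusion

In this paper, we have studied how long the inner consensus loop of DGM-BB-C must be. A single consensus iteration suffices when $L<2\mu$. For heterogeneous agents that are well conditioned on average, the answer depends on their placement. An adversarial placement requires the relaxation time of the whole network. Independent draws require only the relaxation time of sets of logarithmic size, and this is also necessary on vertex-transitive networks.

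Our upper bounds use the BB formula only through the interval (2), so they hold for every step size rule with values in that interval. We do not know whether the secant property allows $R=1$ on all networks for some condition numbers above $2$. This question and the extension to directed networks are left for future work.

## References

[1] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *Proc. IEEE Conf. Decis. Control*, 2015.

[2] A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe, "Geometrically convergent distributed optimization with uncoordinated step-sizes," in *Proc. Amer. Control Conf.*, 2017.

[3] J. Gao, X. Liu, Y.-H. Dai, Y. Huang, and P. Yang, "Geometric convergence for distributed optimization with Barzilai-Borwein step sizes," arXiv:1907.07852, 2019.

[4] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods," *IMA J. Numer. Anal.*, vol. 8, 1988.

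[5] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[6] J. Hu, X. Chen, L. Zheng, L. Zhang, and H. Li, "The Barzilai-Borwein method for distributed optimization over unbalanced directed networks," arXiv:2305.11469.

[7] D. Jakovetić, N. Krejić, and N. Krklec Jerinkić, "Exact spectral-like gradient method for distributed optimization," arXiv:1901.05682.

[8] G. Malaspina, D. Jakovetić, and N. Krejić, "Linear convergence rate analysis of a class of exact first-order distributed methods for weight-balanced time-varying networks and uncoordinated step sizes," arXiv:2007.08837.

[9] Y. Wang, L. Ballotta, R. Carli, A. Iannelli, X. Cao, and L. Schenato, "Adaptive stepsizes with certified convergence in distributed gradient tracking with quadratic costs," arXiv:2608.03548, 2026.

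[10] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[11] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[12] X. Chen, I. Kuruzov, and G. Scutari, "A line-search-free method for adaptive decentralized optimization," arXiv:2605.00711, 2026.

[13] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap (extended): The role of the topology in decentralized learning," arXiv:2301.02151.

[14] B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec, "Refined convergence and topology learning for decentralized SGD with heterogeneous data," arXiv:2204.04452.

[15] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. Int. Conf. Mach. Learn.*, 2017.

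[16] S. Goel, R. Montenegro, and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, vol. 11, 2006.

[17] P. Antal, "Enlargement of obstacles for the simple random walk," *Ann. Probab.*, vol. 23, 1995.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] H. Kesten, *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[21] M. T. Barlow, *Random Walks and Heat Kernels on Graphs*. Cambridge Univ. Press, 2017.
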